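\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bool}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ldl}{\textup{LDL}}
\newcommand{\fotwo}{\textup{FO}^2[<]}
\newcommand{\ttrue}{\mathtt{tt}}
\newcommand{\conc}{\,;}
\newcommand{\dia}[1]{\langle #1\rangle\,}
\newcommand{\pdia}[1]{\langle #1\rangle_{\mathbf p}\,}
\newcommand{\suff}[2]{#1[#2,\infty)}
\newcommand{\ap}[1]{\mathsf{#1}}
\newcommand{\look}{\mathit{look}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\cc}[1]{\textup{\textsc{#1}}}

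\title{Which Modalities Come for Free?\\ A Dichotomy for Linear Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Dynamic Logic (LDL) quantifies over the positions that match a regular expression. Its robust extension complements ``some match'' and ``every match'' by finer conditions, such as ``almost every match'', at no cost in complexity. We determine for which conditions this is possible.

A \emph{modality} is any fixed property of the sequence that records where some formulas hold and where some regular expressions match. It only has to ignore leading blank positions. We prove that LDL with finitely many modalities translates into B\"uchi automata with $2^{\mathrm{poly}(n)}$ states if and only if each modality is $\omega$-regular and \emph{tolerant}. This decidable condition says that matches lost in the middle of a repeated behavior go unnoticed. For $\omega$-regular modalities, synthesis is \cc{2ExpTime}-complete in the tolerant case and \cc{3ExpTime}-complete otherwise, while model checking is \cc{PSpace}-complete and \cc{coNExpTime}-hard, respectively.

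Among the modalities that only read the truth values at the matches of one expression, the tolerant ones are exactly those definable in two-variable first-order logic with order. Hence ``almost all'' and ``infinitely many'', the two asymptotic degrees of robust LTL, are the only non-trivial monotone and prefix-independent conditions on infinite sequences of such values that come for free. The complexity bounds for tolerant modalities persist when prompt operators are added in monotone positions.
\end{abstract}

\section{Introduction}

Algorithms for Linear Temporal Logic (LTL)~\cite{Pnueli77} rest on its \emph{exponential compilation property}: formulas have equivalent B\"uchi automata of exponential size~\cite{VW94}. This yields model checking in polynomial space and synthesis in doubly-exponential time. Whoever proposes a new temporal operator therefore has to find out whether it preserves the property. If it does, we say that the operator comes for free.

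For operators whose arguments are formulas, there is a general answer: every fixed $\omega$-regular operator is free~\cite{VW94} (see Gastin and Kuske~\cite{GK03} for a version for concurrent systems). However, industrial specification languages and Linear Dynamic Logic (LDL)~\cite{DV13,Vardi11} also have operators that take a regular expression, called a \emph{guard}, as an argument. The formula $\dia{r}\varphi$ requires $\varphi$ at some position matched by $r$, and $[r]\,\varphi$ requires it at every such position. These two operators are free because an alternating automaton can guess a run of a non-deterministic automaton for $r$, or branch over all of them. For any other condition on the matches, the obvious approach is to determinize $r$, which costs an additional exponential. Features involving regular expressions have been examined one at a time, and several of them do incur this cost~\cite{BH06}.

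Robustness is a rich source of such conditions. Robust LTL, due to Tabuada and Neider~\cite{TN16}, distinguishes whether a requirement holds always, almost always, infinitely often, at least once, or never. Neider, Weinert, and Zimmermann~\cite{NWZ19} transferred these degrees to the matches of a guard and showed that the resulting logic, rLDL, is free. Their construction is tailored to these degrees. They left open whether it can be adapted to a variant that inspects the \emph{last} match when there are only finitely many. Other degrees are just as natural. One may allow three violations in total, or forbid two violations in a row as in weakly hard real-time systems~\cite{BBL01}. We are not aware of any criterion in the literature that tells which of these are free.

\subsubsection*{Our Contributions}

We give such a criterion and prove that it is exact. Throughout, ``exponential'' means $2^{\mathrm{poly}(n)}$, where the polynomial may depend on the fixed operators. This dependence is unavoidable (Remark~\ref{rem-degree}).

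In Section~\ref{sec-modalities}, we extend LDL by \emph{modalities}. A modality takes any fixed number of formulas and guards, and applies an arbitrary test to the sequence that records where the formulas hold and where the guards match. The test only has to ignore leading blank positions. Our main result, Theorem~\ref{thm-main}, states that a finite set of modalities is free if and only if each of them is $\omega$-regular and satisfies a single decidable identity, which we call \emph{tolerance}. Informally, a modality is free exactly if it is itself robust against the loss of matches inside a repetition. There is nothing in between: \emph{every} $\omega$-regular modality that is not tolerant forces doubly-exponential automata, makes model checking \cc{coNExpTime}-hard, and makes synthesis \cc{3ExpTime}-complete (Theorems~\ref{thm-mc} and~\ref{thm-games}).

In Section~\ref{sec-robust}, we turn to modalities that only read the truth values at the matches of one guard. Here tolerance coincides with definability in two-variable first-order logic with order (Theorem~\ref{thm-fo2}). So the last match and a fixed budget of violations are free, whereas forbidding two violations in a row is not. In particular, the variant of rLDL from~\cite{NWZ19} has alternating automata of polynomial size, though not of linear size if the number of propositions may grow. We also obtain a new justification of the truth values of robust LTL: no further monotone and prefix-independent degree of violation is free (Corollary~\ref{cor-degrees}).

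Finally, in Section~\ref{sec-prompt}, we add prompt operators~\cite{KPV09} in monotone positions to any finite set of tolerant modalities, with no increase in complexity. This covers the logic rPrompt-LDL of~\cite{NWZ19}, provided that the guards of its boxes contain no prompt operators.

Our translation avoids determinization by letting the two players of an alternating automaton each follow a constant number of runs of the guards. The modality is evaluated on the matches that at least one of them finds, and either player can force the correct outcome alone. Several ingredients have precedents. Bounded cores, and the idea of evaluating a property on the union of two proposed cores, appear in the work of Sankaran et al.\ on preservation theorems~\cite{SAMKC12}. Our use of factorization forests follows Pin and Weil~\cite{PW97}. Subset constructions of bounded width were studied by Etessami~\cite{Etessami02} and by Kuperberg and Majumdar~\cite{KM19}. The algebraic description of two-variable logic is due to Th\'erien and Wilke~\cite{TW98} for finite words, and we use the version for infinite words by Diekert and Kufleitner~\cite{DK11}.

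\section{Preliminaries}
\label{sec-prel}

Let $\bool=\{0,1\}$. For an alphabet $\Sigma$, let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. A trace over a finite set $P$ of propositions is a word $w=w(0)w(1)\cdots\in(2^P)^\omega$, and $\suff{w}{j}$ is its suffix from position $j$. The set $P$ may vary with the formula.

\subsection{Linear Dynamic Logic}

Formulas and guards of LDL are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\dia{r}\varphi\mid[r]\,\varphi
\qquad\qquad
r::=\phi\mid\varphi?\mid r+r\mid r\conc r\mid r^*,
\]
where $p\in P$ and $\phi$ is propositional. The set $\R(w,r)\subseteq\nats$ of \emph{matches} of $r$ is defined inductively. The guard $\phi$ has the single match $1$ if $w(0)\models\phi$, and the test $\varphi?$ has the single match $0$ if $w\models\varphi$. Otherwise they have none. Further, $+$ is union,
\[
\R(w,r_0\conc r_1)=\{j_0+j_1\mid j_0\in\R(w,r_0),\ j_1\in\R(\suff{w}{j_0},r_1)\},
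\]
and $r^*$ has the match $0$ and the matches of all finite powers of $r$. We have $w\models\dia{r}\varphi$ if $\suff{w}{j}\models\varphi$ for some $j\in\R(w,r)$, and $w\models[r]\,\varphi$ if this holds for all such $j$.

The size $|\varphi|$ is the number of distinct subformulas, including those in tests, plus the lengths of their guards. LTL translates linearly into LDL, so we use its operators freely.

\subsection{Automata and Semigroups}

An alternating parity automaton maps each state $q$ and letter $A$ to a positive Boolean formula $\delta(q,A)$ over its states. In the acceptance game, Prover resolves disjunctions and Refuter resolves conjunctions. Prover wins if the play reaches \emph{true}, or is infinite and satisfies the parity condition. The dual automaton, whose states we write as $\overline q$, recognizes the complement.

\begin{fact}[see \cite{KV01} and {\cite[Section~9.4]{Wilke16}}]
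\label{fact-alt}
An alternating parity automaton with $N$ states has an equivalent non-deterministic B\"uchi automaton with $2^{\mathrm{poly}(N)}$ states. The latter can be explored on the fly in polynomial space if one can test in polynomial space whether a set of states satisfies $\delta(q,A)$.
\end{fact}

Indeed, the B\"uchi automaton guesses a positional strategy for Prover letter by letter. It then runs the complement of a small B\"uchi automaton that searches for a losing play.

The \emph{syntactic congruence} of $K\subseteq\Gamma^\omega$ relates $u,u'\in\Gamma^+$, written $u\approx u'$, if for all $x,y\in\Gamma^*$ and $z\in\Gamma^+$
\[
xuyz^\omega\in K\iff xu'yz^\omega\in K
\qquad\text{and}\qquad
x(uy)^\omega\in K\iff x(u'y)^\omega\in K.
\]
We write $h\colon\Gamma^+\to S$ for the morphism onto the quotient semigroup.

\begin{fact}[\cite{Arnold85}, see also \cite{PP04}]
\label{fact-arnold}
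If $K$ is $\omega$-regular, then $S$ is finite and computable from an automaton for $K$. Moreover, if $u_i\approx u_i'$ for all $i$, then $u_0u_1\cdots\in K$ if and only if $u_0'u_1'\cdots\in K$.
\end{fact}

A \emph{factorization tree} of $u\in\Gamma^+$ is an ordered tree whose leaves spell $u$. Each inner node has either two children, or at least three children whose factors all have the same idempotent image under $h$.

\begin{fact}[\cite{Simon90}]
\label{fact-simon}
If $S$ is finite, there is an $H$ such that every word in $\Gamma^+$ has a factorization tree of height at most $H$.
\end{fact}

\section{Linear Dynamic Logic with Modalities}
\label{sec-modalities}

Fix $\ell,m\in\nats$ and let $\Gamma=\bool^\ell\times\bool^m$. The first $\ell$ bits of a letter form its \emph{label}. A \emph{mark} of a word $v\in\Gamma^\infty$ is a pair $(j,i)$ such that the $i$-th of the last $m$ bits of $v(j)$ is $1$. The \emph{blank} letter $\mathbf 0$ consists of zeros only.

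\begin{definition}
A \emph{modality} of arity $(\ell,m)$ is a set $K\subseteq\Gamma^\omega$ such that $v\in K\iff\mathbf 0v\in K$ for all $v\in\Gamma^\omega$.
\end{definition}

For a fixed finite set $\K$ of modalities, the logic $\ldl[\K]$ extends LDL by the formulas
\[
K(\varphi_1,\dots,\varphi_\ell;\,r_1,\dots,r_m)\qquad\text{for $K\in\K$ of arity $(\ell,m)$.}
\]
They may be nested arbitrarily, also in tests. The \emph{record} of such a formula on a trace $w$ is the following word $v\in\Gamma^\omega$. Its label at position $j$ lists the truth values of $\varphi_1,\dots,\varphi_\ell$ on $\suff{w}{j}$, and its marks are the pairs $(j,i)$ with $j\in\R(w,r_i)$. The formula holds on $w$ if $v\in K$.

The condition on blanks is used only for the lower bounds. Any subset of $\Gamma^\omega$ can be turned into a modality by adding a formula argument whose first true position tells it where to start reading. Instantiating that argument with $\ttrue$ gives back the original operator.

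For words $v,v'$ over $\Gamma$, we write $v'\sqsubseteq v$ if $v'$ is obtained from $v$ by erasing marks. The length and the labels stay the same.

\begin{definition}
A modality is \emph{tolerant} if it is $\omega$-regular and, for all $u,u'\in\Gamma^+$,
\[
uu\approx u\ \text{ and }\ u'\sqsubseteq u\qquad\text{imply}\qquad u\,u'\,u\approx u.
\]
\end{definition}

Tolerance is decidable from an automaton for the modality. Indeed, the pairs $(h(u),h(u'))$ with $u'\sqsubseteq u$ form the subsemigroup of $S\times S$ generated by the pairs obtained from single letters.

\begin{example}
\label{ex-basic}
The diamond is the modality of arity $(1,1)$ that asks for an occurrence of the letter $(1,1)$. It is tolerant, as $uu'u$ contains this letter if and only if $u$ does. The same argument applies to the box, which forbids the letter $(0,1)$, and to ``some position matches all of $r_1,\dots,r_m$''. In contrast, ``every match of $r_1$ is a match of $r_2$'' is not tolerant: let $u$ be the letter with both marks and erase the second one.
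\end{example}

From now on, we count the diamond and the box among the modalities in $\K$. A logic has the \emph{exponential compilation property} if every formula $\varphi$ has an equivalent non-deterministic B\"uchi automaton with $2^{\mathrm{poly}(|\varphi|)}$ states.

\begin{theorem}
\label{thm-main}
For every finite set $\K$ of modalities, the following are equivalent.
\begin{enumerate}
\item Every modality in $\K$ is tolerant.
\item Every $\ldl[\K]$ formula has an equivalent alternating parity automaton with polynomially many states.
\item $\ldl[\K]$ has the exponential compilation property.
\end{enumerate}
If $\K$ contains an $\omega$-regular modality that is not tolerant, then there are formulas of size $O(n)$ all of whose non-deterministic B\"uchi automata have at least $2^{2^n}$ states.
\end{theorem}

We prove the theorem in the next two subsections and then turn to model checking and synthesis.

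\subsection{From Tolerant Modalities to Automata}

We first show that a tolerant modality can be evaluated from few marks.

\begin{lemma}
\label{lem-cores}
Let $K$ be tolerant. There is a constant $c$ such that every $v\in\Gamma^\omega$ has sets $C,C_0,C_1,\dots$ of at most $c$ marks each with the following property. If $v'\sqsubseteq v$ retains $C$ and retains $C_i$ for infinitely many $i$, then $v'\in K\iff v\in K$.
\end{lemma}

\begin{proof}
By tolerance,
\begin{equation}
\label{eq-tol}
e\cdot h(g')\cdot e=e\qquad\text{whenever $g'\sqsubseteq g$ and $h(g)=e$ is idempotent.}
\end{equation}
A \emph{core} of $u\in\Gamma^+$ is a set of marks of $u$ such that every $u'\sqsubseteq u$ retaining them satisfies $h(u')=h(u)$. We claim that a word with a factorization tree of height $t$ has a core of size at most $m2^t$. For a letter, take all its marks. At a binary node, take the union of cores of the two children.

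In the remaining case, $u=u_1\cdots u_p$ with $p\ge3$, and all factors have the same idempotent image $e$. Take the union of cores of $u_1$ and $u_p$. A word $u'\sqsubseteq u$ retaining it has the form $u_1'g'u_p'$ with $h(u_1')=h(u_p')=e$ and $g'\sqsubseteq u_2\cdots u_{p-1}$. So $h(u')=e=h(u)$ by~\eqref{eq-tol}, which proves the claim. By Fact~\ref{fact-simon}, every word in $\Gamma^+$ has a core of size at most $m2^H$. Put $c=m2^{H+1}$.

Now let $v\in\Gamma^\omega$. By Ramsey's theorem, $v=x\,y_0z_0\,y_1z_1\cdots$, where all $y_i$ and $z_i$ have the same idempotent image $e$. We may assume that $x$ also ends with a factor of image $e$, so that $h(x)e=h(x)$. Let $C$ be a core of $x$, and let $C_i$ be the union of cores of $y_i$ and $z_i$, each of size at most $m2^H$.

Suppose that $v'\sqsubseteq v$ retains $C$ and $C_{i_0},C_{i_1},\dots$ with $i_0<i_1<\cdots$. Cut both $v$ and $v'$ between $y_{i_t}$ and $z_{i_t}$, for every $t$. The first piece of $v$ has the form $x\,g\,y_{i_0}$ and the others have the form $z_{i_t}\,g\,y_{i_{t+1}}$. In each piece, $g$ is empty or has image $e$. The corresponding pieces of $v'$ have the images
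\[
h(x)\,h(g')\,e=h(x)\,e\,h(g')\,e=h(x)\qquad\text{and}\qquad e\,h(g')\,e=e,
\]
where $g'\sqsubseteq g$, and $h(g')$ is omitted if $g$ is empty. These are also the images of the pieces of $v$. Fact~\ref{fact-arnold} finishes the proof.
\end{proof}

Next, we show that enough marks can be found by following a constant number of runs at a time. Consider a formula $\psi=K(\varphi_1,\dots,\varphi_\ell;r_1,\dots,r_m)$. Let $\Theta$ consist of the $\varphi_i$ and the formulas tested in the $r_i$. An \emph{extended letter} is a pair $\sigma=(A,T)$ with $A\subseteq P$ and $T\subseteq\Theta$. A trace $w$ determines the extended letters $\sigma_j=(w(j),\{\theta\in\Theta\mid\suff{w}{j}\models\theta\})$.

Apply Thompson's construction to each $r_i$, treating a test as an $\varepsilon$-transition that is enabled when the tested formula belongs to $T$ (cf.~\cite{FZ17}). Let $Q$ be the disjoint union of the state sets, so $|Q|=O(|\psi|)$. Let $I$ be the set of the $m$ initial states. We write $q\to_\sigma q'$ if $q'$ is reached from $q$ by enabled $\varepsilon$-transitions followed by one transition reading $A$. Let $F_i(\sigma)$ be the set of states from which enabled $\varepsilon$-transitions lead to the final state for $r_i$. Then $j\in\R(w,r_i)$ if and only if there is a run
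\[
q_0\to_{\sigma_0}q_1\to_{\sigma_1}\cdots\to_{\sigma_{j-1}}q_j\qquad\text{with $q_0\in I$ and $q_j\in F_i(\sigma_j)$.}
\]

A \emph{$d$-pebbling} on $w$ is a sequence $X_0,X_1,\dots$ of possibly empty subsets of $Q$ of size at most $d$, such that $X_0=I$ and every state in $X_{j+1}$ is a $\sigma_j$-successor of a state in $X_j$. It \emph{finds} $(j,i)$ if $X_j\cap F_i(\sigma_j)\ne\emptyset$. Whatever a pebbling finds is a mark of the record $v$ of $\psi$ on $w$. We call the pebbling \emph{decisive} if $v'\in K\iff v\in K$ holds for every $v'\sqsubseteq v$ that retains the marks found.

\begin{lemma}
\label{lem-pebbles}
If $K$ is tolerant, there is a constant $d$, depending only on $K$, such that a decisive $d$-pebbling exists for all arguments of $K$ and all traces.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-cores} to the record and put $d=\max\{m,3c\}$. For every mark in $C$ or in some $C_i$, fix a run witnessing it. Extend each run to an infinite sequence with a padding symbol $\bot$. After adding copies of $\bot^\omega$, the runs for $C_i$ form a $c$-tuple, which we view as an infinite word $\rho_i$ over $(Q\cup\{\bot\})^c$. By compactness, some subsequence of $\rho_0,\rho_1,\dots$ converges to a word $\rho$.

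Hence we can inductively choose indices $i_0<i_1<\cdots$ and positions $j_0<j_1<\cdots$ such that
\begin{itemize}
\item $\rho_{i_t}$ contains only $\bot$ from position $j_t$ onwards, and
\item $\rho_{i_{t+1}}$ agrees with $\rho$ on all positions before $j_t$.
\end{itemize}
Let $X_0=I$. For $j\ge1$, let $X_j$ consist of the states that occur at position $j$ in a run for $C$ or in some $\rho_{i_s}$. Every state in $X_{j+1}$ has a predecessor in $X_j$, and the sequence finds all marks of $C$ and of every $C_{i_s}$.

To bound $|X_j|$ for $j\geq 1$, let $t$ be minimal with $j<j_t$. For $s<t$, the tuple $\rho_{i_s}(j)$ contains no state. For $s>t$, it equals $\rho(j)$. So each state of $X_j$ comes from a run for $C$, from $\rho_{i_t}(j)$, or from $\rho(j)$, and $|X_j|\le3c$. Thus we have a $d$-pebbling, and it is decisive by Lemma~\ref{lem-cores}.
\end{proof}

The automaton that we now construct never checks that a pebbling is decisive. It suffices that whichever player is right can play one.

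\begin{lemma}
\label{lem-apa}
Let $\K$ be a finite set of $\omega$-regular modalities. Every $\ldl[\K]$ formula of size $n$ has an equivalent alternating parity automaton with $2^{O(n)}$ states, and one with $n^{O(1)}$ states if all modalities are tolerant. Its transition formulas can be evaluated in space polynomial in $n$ and the number of states.
\end{lemma}

\begin{proof}
We build one automaton that contains the dual $\overline q$ of each of its states $q$. For every subformula $\psi$, it has a state $q_\psi$ that accepts exactly the models of $\psi$. We proceed by induction on $\psi$. Let $\delta(q_p,A)$ be the truth value of $p\in A$, and let $q_{\neg\psi}=\overline{q_\psi}$. For conjunctions and disjunctions, combine the transitions of the two operands.

Now let $\psi=K(\varphi_1,\dots,\varphi_\ell;r_1,\dots,r_m)$. If $K$ is tolerant, take $d$ from Lemma~\ref{lem-pebbles}. Otherwise put $d=|Q|$, so that the subset construction is a $d$-pebbling that finds all marks. In both cases a decisive $d$-pebbling always exists. Fix a deterministic parity automaton $\mathfrak D$ for $K$, with initial state $s_I$.

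We add the states $(X,Y,s)$, where $X,Y\subseteq Q$ have size at most $d$ and $s$ is a state of $\mathfrak D$. Such a state inherits the priority of $s$, and $q_\psi=(I,I,s_I)$. For an extended letter $\sigma=(A,T)$, consider the letter of $\Gamma$ whose label is given by $T$ and that has mark $i$ if and only if $(X\cup Y)\cap F_i(\sigma)\neq\emptyset$. Let $s_\sigma$ be the successor of $s$ under this letter. We define
\[
\delta((X,Y,s),A)=\bigvee_{T\subseteq\Theta}\Bigl(
\bigwedge_{\theta\in T}\delta(q_\theta,A)\ \wedge
\bigwedge_{\theta\in\Theta\setminus T}\delta(\overline{q_\theta},A)\ \wedge\
\bigvee_{X'}\bigwedge_{Y'}\,(X',Y',s_{(A,T)})\Bigr).
\]
Here $X'$ and $Y'$ range over the sets of at most $d$ many $(A,T)$-successors of states in $X$ and in $Y$, respectively.

So Prover announces a set $T$ at each position, and Refuter may challenge it by choosing a conjunct that belongs to some $\theta$. By induction, he can win a challenge if and only if the announcement is wrong. Consider a play with correct announcements and no challenge. In it, each player builds a $d$-pebbling. The automaton $\mathfrak D$ reads the word $v'\sqsubseteq v$ whose marks are those found by at least one of the two pebblings, where $v$ is the record of $\psi$. Prover wins if and only if $v'\in K$.

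If $v\in K$, Prover wins by announcing correctly and following a decisive pebbling. If $v\notin K$, Refuter wins by following a decisive pebbling and challenging the first wrong announcement, if there is one. Hence $q_\psi$ is correct.

The subformula $\psi$ contributes $O(n^{2d})$ states if $K$ is tolerant, and $2^{O(n)}$ states in any case. A transition formula is evaluated by cycling through $T$, $X'$, and $Y'$ and recursing into subformulas. The recursion has depth at most $n$.
\end{proof}

\subsection{From Intolerant Modalities to Tables}

Any failure of tolerance lets a formula of size $O(n)$ read a table with $2^n$ entries that is stored in the future of the trace.

We use \emph{table propositions} $\ap{lab}_1,\dots,\ap{lab}_\ell$, $\ap{mark}_1,\dots,\ap{mark}_m$, and $\ap{opt}$. A finite word over $2^P$ is \emph{plain} if no table proposition occurs in it. Let $\ap{adr}$ be a further proposition. The \emph{address} of a position $j$ is the element of $\bool^n$ spelled by $\ap{adr}$ at the positions $j,\dots,j+n-1$.

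\begin{lemma}
\label{lem-table}
Let $K$ be an $\omega$-regular modality that is not tolerant. For every $n\ge1$, one can construct in time polynomial in $n$ an $\ldl[\{K\}]$ formula $\look_n$ of size $O(n)$ with the following properties.
\begin{enumerate}
\item Every trace $\tau$ \emph{stores} a set $F\subseteq\bool^n$ in the following sense. For every plain word $w$ of length at least $n$, we have $w\tau\models\look_n$ if and only if the address of position $0$ is in $F$.
\item Every $F\subseteq\bool^n$ is stored by some trace $\tau_F$ that uses only the table propositions and $\ap{adr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first isolate a single mark that matters. Let $g'\sqsubseteq g$ with $gg\approx g$ and $gg'g\not\approx g$. Erasing one mark at a time gives a sequence $g=g_0,g_1,\dots,g'$. Let $s$ be minimal with $gg_sg\not\approx g$, and note that $s\ge1$. Put
\[
u=g\,g_{s-1}\,g\qquad\text{and}\qquad u^-=g\,g_s\,g.
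\]
Then $u^-$ results from $u$ by erasing one \emph{critical} mark, which belongs to the $i_0$-th guard, say. The elements $e=h(u)=h(g)$ and $f=h(u^-)$ satisfy $ee=e$ and $ef=fe=f\neq e$. Thus a non-empty product of copies of $u$ has image $e$, and it has image $f$ if exactly one copy is replaced by $u^-$.

As $u\not\approx u^-$, there is a context $Z$ of the form $Z(\cdot)=x\,(\cdot)\,yz^\omega$ or $Z(\cdot)=x\,((\cdot)\,y)^\omega$ such that exactly one of $Z(u)$ and $Z(u^-)$ is in $K$. By the definition of $\approx$, whether $Z$ maps a word into $K$ depends only on the image of that word under $h$.

Let $\alpha_1=\ap{adr}$ and $\alpha_{t+1}=\dia{\ttrue}\alpha_t$, so that $\alpha_t$ reads the $t$-th address bit. Define $r_i=\ttrue^*\conc\ap{mark}_i?$ for $i\ne i_0$, and
\[
r_{i_0}=\ttrue^*\conc\ap{mark}_{i_0}?+\sum_{t=1}^n\Bigl(\alpha_t?\conc\ttrue^*\conc(\ap{opt}\wedge\neg\alpha_t)?\ +\ (\neg\alpha_t)?\conc\ttrue^*\conc(\ap{opt}\wedge\alpha_t)?\Bigr).
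\]
The sum matches exactly the $\ap{opt}$-positions whose address differs from that of position $0$. Let $\look_n$ be $K(\ap{lab}_1,\dots,\ap{lab}_\ell;r_1,\dots,r_m)$ if $Z(u^-)\in K$, and its negation otherwise.

Let $w$ be plain with $|w|\ge n$, and let $a$ be the address of its first position. The record on $w\tau$ has the form $\mathbf 0^{|w|}v$, where $v$ depends only on $\tau$ and $a$. Since $K$ ignores leading blanks, the first claim follows.

For the second claim, let $F=\{a_1,\dots,a_p\}$ with $p=|F|$. Write the word $Z(u^{n(p+1)})$ using the propositions $\ap{lab}_i$ and $\ap{mark}_i$. Then modify each block $u^{n(p+1)}$ inserted by $Z$ as follows. For $1\le t\le p$, go to the critical mark in copy number $(t-1)n+1$ of $u$. Replace $\ap{mark}_{i_0}$ by $\ap{opt}$ there, and give this position the address $a_t$. The windows of length $n$ that spell these addresses are disjoint and lie inside the block. Call the resulting trace $\tau_F$.

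If $a\notin F$, every $\ap{opt}$-position is a match, so $v=Z(u^{n(p+1)})$. If $a\in F$, exactly one copy of $u$ in the block turns into $u^-$. Hence $\look_n$ holds if and only if $a\in F$.
\end{proof}

A \emph{slot} is a plain word of length $n$, and thus spells one address. Its first position is flagged by the proposition $\ap{slot}$ and carries a bit $\ap{digit}$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Lemma~\ref{lem-apa} shows that 1 implies 2, and Fact~\ref{fact-alt} shows that 2 implies 3. Now suppose that $K\in\K$ is not tolerant. If $K$ is not $\omega$-regular, apply it to the formulas $\ap{lab}_i$ and the guards $\ttrue^*\conc\ap{mark}_i?$. The result defines a copy of $K$ and has no B\"uchi automaton at all.

Otherwise, consider the formula
\[
\varphi_n=[\ttrue^*]\,\bigl(\ap{slot}\to(\ap{digit}\leftrightarrow\look_n)\bigr)
\]
of size $O(n)$. For $F\subseteq\bool^n$, let $w_F$ consist of one slot for each address, with digit $1$ if and only if the address is in $F$. By Lemma~\ref{lem-table}, $w_F\tau_G\models\varphi_n$ if and only if $F=G$. Take a B\"uchi automaton for $\varphi_n$ and fix an accepting run on each $w_F\tau_F$. If the runs for $F\neq G$ were in the same state after $w_F$ and $w_G$, the automaton would accept $w_F\tau_G$. So it has at least $2^{2^n}$ states.
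\end{proof}

\begin{remark}
\label{rem-degree}
The degree of the polynomial has to depend on $\K$. Consider the tolerant modality ``some position matches all of $r_1,\dots,r_m$'', with $r_i=\sum_{t=1}^n p_{i,t}?\conc\ttrue^*\conc q_{i,t}?$. A trace can list any subset of $\{1,\dots,n\}^m$ using the $q_{i,t}$, one tuple per letter. An earlier letter can query a tuple using the $p_{i,t}$. For fixed $m$, the argument above gives formulas of size $O(n)$ that require $2^{n^m}$ states.
\end{remark}

\subsection{Model Checking}

A transition system is a finite directed graph with an initial vertex, whose vertices are labeled by subsets of $P$. Its traces are the label sequences of the infinite paths from the initial vertex.

\begin{problem}
Given a transition system and an $\ldl[\K]$ formula $\varphi$, do all traces of the system satisfy $\varphi$?
\end{problem}

\begin{theorem}
\label{thm-mc}
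Let $\K$ be a finite set of $\omega$-regular modalities. If all of them are tolerant, then $\ldl[\K]$ model checking is \cc{PSpace}-complete. Otherwise, it is \cc{coNExpTime}-hard and in \cc{ExpSpace}.
\end{theorem}

\begin{proof}
For the upper bounds, apply Lemma~\ref{lem-apa} and Fact~\ref{fact-alt} to $\neg\varphi$, and test the product with the system for emptiness on the fly. Hardness for \cc{PSpace} is inherited from LTL~\cite{SC85}.

For the other lower bound, we use oracle-3-satisfiability, which is \cc{NExpTime}-complete~\cite{BFL91}. Its input is a Boolean formula $B(z,a_1,a_2,a_3,b_1,b_2,b_3)$, where $z$ is a tuple of variables, each $a_i$ is a tuple of $n$ variables, and each $b_i$ is a single variable. The question is whether there is an $F\subseteq\bool^n$ such that $B$ holds for all values of $z,a_1,a_2,a_3$ when each $b_i$ is set to the truth value of $a_i\in F$.

The usual LTL description of a binary counter expresses that a trace starts with a plain word that enumerates all strings $za_1a_2a_3$ in $\ap{adr}$, followed by an end marker. We also require $B$ at the start of each of these strings, where $b_i$ is the value of $\look_n$ at the first position of $a_i$. The resulting formula $\chi$ has polynomial size and uses a constant number of propositions. By Lemma~\ref{lem-table}, it is satisfiable if and only if a suitable $F$ exists. Now check $\neg\dia{\ttrue}\chi$ on the fixed system that generates all traces after its first letter.
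\end{proof}

\subsection{Synthesis}

An $\ldl[\K]$ game consists of a formula $\varphi$ and a finite labeled graph without dead ends, whose vertices are divided between Player~0 and Player~1. The owner of the current vertex picks the next one. Player~0 wins a play if its label sequence satisfies $\varphi$. See~\cite{GTW02} for background.

\begin{problem}
Given an $\ldl[\K]$ game and a vertex, determine whether Player~0 has a winning strategy from that vertex, and if so, compute a finite-state one.
\end{problem}

Here the complexity is determined exactly on both sides, and the two cases are distinct by the time hierarchy theorem.

\begin{theorem}
\label{thm-games}
Let $\K$ be a finite set of $\omega$-regular modalities. Solving $\ldl[\K]$ games is \cc{2ExpTime}-complete if all of them are tolerant, and \cc{3ExpTime}-complete otherwise.
\end{theorem}

\begin{proof}
A B\"uchi automaton with $N$ states has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities~\cite{Piterman07}. Its product with the graph is a parity game. Such a game with $V$ vertices can be solved, with positional strategies, in time $V^{O(N)}$~\cite{GTW02}. By Lemma~\ref{lem-apa} and Fact~\ref{fact-alt}, $N$ is exponential in the tolerant case and doubly exponential in general. This gives both upper bounds. Hardness for \cc{2ExpTime} is inherited from LTL~\cite{ALM03}.

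Now let some modality be intolerant. Every problem in \cc{3ExpTime} is decided by an alternating Turing machine $M$ in space $W=2^{2^n}$, where $n$ is polynomial in the input length~\cite{CKS81}. We write configurations as words of length $W$ over a fixed alphabet $\Delta$, with a boundary symbol at both ends. We may assume that all computations halt and that every configuration has two successors, numbered $0$ and $1$. A halting configuration is not universal and is its own successor. There are functions $\mathit{next}_0,\mathit{next}_1\colon\Delta^3\to\Delta$ that compute each inner symbol of a successor from the three symbols above it.

In our game, Player~0 writes a computation of $M$. Afterwards, Player~1 uses a table to name the column in which it is checked.

\emph{Encoding.} A \emph{cell} is a sequence of $2^n$ slots with addresses $0,\dots,2^n-1$. Its first position carries a symbol from $\Delta$. Its digits, least significant first, form its \emph{number} in $\{0,\dots,W-1\}$. Each slot also has a carry bit, which is $1$ if and only if all earlier digits of the cell are $1$. A \emph{row} is a sequence of cells in which exactly the first has number $0$, and in which the last has number $W-1$. The first and the last cell carry the boundary symbol. The first position of a row also carries a \emph{choice bit}. Flags mark the beginnings of cells and rows. The proposition $\ap{ask}$ holds exactly at the last position of each row that contains a universal state. Note that the first letter of a row is determined by its choice bit.

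\emph{The graph.} In the first part of the graph, there is one vertex for each letter over the propositions of this encoding. Vertices labeled with $\ap{ask}$ belong to Player~1, and their successors are the two possible first letters of a row. The others belong to Player~0, who may move to any vertex of the first part or to a vertex labeled $\{\ap{end}\}$. From there on, Player~1 writes an arbitrary \emph{tail} over the table propositions, $\ap{adr}$, and a new proposition $\ap{ptr}$. The play starts with the first letter of a row. The graph depends only on $M$ and the modality.

\emph{The formula.} It is the conjunction of three conditions.
\begin{enumerate}
\item The trace starts with a sequence of rows followed by $\ap{end}$. The first row holds the initial configuration, padded with blank tape symbols. The last row contains an accepting state.
\item Call a slot \emph{hit} if its address equals the $n$ bits spelled by $\ap{ptr}$ directly after $\ap{end}$. For any two consecutive hit slots, the digit of the second is the exclusive or of the digit and the carry of the first.
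\item Call a cell \emph{selected} if $\ap{digit}\leftrightarrow\look_n$ holds at the first position of each of its slots. Suppose that three consecutive cells of a row carry $s_1,s_2,s_3$, that the middle one is selected, and that there is a next row, with choice bit $i$. Then the next selected cell after the middle one carries $\mathit{next}_i(s_1,s_2,s_3)$.
\end{enumerate}
The first condition only involves an $n$-bit counter and properties checked by scanning to the next flag. Being hit is a conjunction of $n$ equivalences, each comparing an address bit with a bit at a fixed distance after $\ap{end}$. Being selected, and moving to the next hit slot or selected cell, are expressed with until operators. So all three conditions are LTL formulas of polynomial size with $\look_n$ as an additional atom.

\emph{Correctness.} Fix a prefix ending in $\ap{end}$ that satisfies Condition~1. For each tail, exactly one slot of every cell is hit, and Player~1 can choose its address freely. Hence Condition~2 holds for all tails if and only if the cell numbers increase by one modulo $W$. In that case every row has exactly $W$ cells.

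By Lemma~\ref{lem-table}, each tail stores a set $F$, and a cell is selected if and only if its digits form the characteristic vector of $F$. So each tail selects exactly one column, and each column is selected by some tail. Hence Condition~3 then holds for all tails if and only if every row after the first is the successor of its predecessor according to its choice bit.

Thus Player~0 wins after $\ap{end}$ if and only if she has written an accepting computation. Player~1 picks the successors of universal configurations and she picks all others. Therefore she has a winning strategy if and only if $M$ accepts.
\end{proof}

\section{Robust Linear Dynamic Logics}
\label{sec-robust}

A degree of violation of $[r]\,\varphi$ is a property of the truth values of $\varphi$ at the matches of $r$. Accordingly, let $\Lambda=\bool^\ell$ and call any set $L\subseteq\Lambda^\infty$ a \emph{quantifier}. For a word $v$ over $\Lambda\times\bool$, let $\pi(v)$ be the sequence of labels at its marked positions. Then
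\[
K_L=\{v\in(\Lambda\times\bool)^\omega\mid\pi(v)\in L\}
\]
is a modality of arity $(\ell,1)$. For $\ell=1$, we write $[r]_L\,\varphi$ for $K_L(\varphi;r)$.

Recall that $\fotwo$ is first-order logic on words with two reusable variables, the letter predicates, and the order, but without the successor relation.

\begin{theorem}
\label{thm-fo2}
For every quantifier $L$, the modality $K_L$ is tolerant if and only if $L$ is definable in $\fotwo$. Hence $\ldl[\{K_L\}]$ has the exponential compilation property if and only if $L$ is definable in $\fotwo$.
\end{theorem}

\begin{proof}
The modality $K_L$ is $\omega$-regular if and only if $L$ is regular, i.e., its finite and infinite parts both are. Since $\fotwo$ defines only regular languages, we may assume this.

The syntactic congruence $\equiv$ of $L$ on $\Lambda^*$ is defined like $\approx$, but with all words allowed to be empty and with $\varepsilon^\omega=\varepsilon$. Let $M$ be the quotient monoid. Diekert and Kufleitner~\cite{DK11} show that a regular $L\subseteq\Lambda^\infty$ is definable in $\fotwo$ if and only if $M$ belongs to the variety $\mathbf{DA}$. This means that
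\begin{equation}
\label{eq-da}
e\,s_1\cdots s_p\,e=e\qquad\text{whenever $e$ is idempotent and $e\in Ms_iM$ for all $i$.}
\end{equation}

The map $\pi$ sends $(\Lambda\times\bool)^+$ onto $\Lambda^*$ and commutes with finite and infinite products. So $u\approx u'$ if and only if $\pi(u)\equiv\pi(u')$. Erasing marks corresponds to passing to a scattered subword. Thus $K_L$ is tolerant if and only if
\begin{equation}
\label{eq-subword}
g\,g'\,g\equiv g\qquad\text{whenever $gg\equiv g$ and $g'$ is a scattered subword of $g\in\Lambda^*$.}
\end{equation}
Condition~\eqref{eq-da} implies~\eqref{eq-subword}: take for the $s_i$ the images of the letters of $g'$. Conversely, let $e=x_is_iy_i$ for all $i$, and represent all these elements by words. Then $g=x_1s_1y_1\cdots x_ps_py_p$ has image $e$ and has $s_1\cdots s_p$ as a scattered subword. So~\eqref{eq-subword} implies~\eqref{eq-da}. The second statement follows from Theorem~\ref{thm-main}.
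\end{proof}

\begin{example}
The following are definable in $\fotwo$ and hence free: ``the first match satisfies $\varphi$'', ``at most $a$ matches violate $\varphi$'' for a fixed $a$, and ``$\varphi$ until $\psi$ holds along the matches''.

Now fix $1\le a<b$ and consider ``among any $b$ consecutive matches, at most $a$ violate $\varphi$''. Let $g$ be an idempotent power of $01^b$ with at least $b$ zeros. Then $g^\omega$ satisfies the constraint while $g\,0^b\,g^\omega$ does not, so~\eqref{eq-subword} fails. Adding this one operator to LDL makes synthesis \cc{3ExpTime}-complete.
\end{example}

\subsection{Variants of the Robust Semantics}

Formulas of rLDL take the values $0000\prec0001\prec0011\prec0111\prec1111$. The semantics in~\cite[Section~4]{NWZ19} can be restated by giving a formula $\varphi^i$ for the $i$-th bit of the value of $\varphi$. Conjunction and disjunction work bitwise, and
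\begin{gather*}
p^i=p,\qquad(\neg\varphi)^i=\neg\varphi^1,\qquad
(\varphi\to\psi)^i=\psi^i\vee\bigwedge\nolimits_{j=1}^4(\varphi^j\to\psi^j),\\
(\langle\cdot r\cdot\rangle\,\varphi)^i=\dia{r^i}\varphi^i,\qquad
([\cdot r\cdot]\,\varphi)^i=\bigvee\nolimits_{j\le i}[r^j]_{L_j}\,\varphi^j.
\end{gather*}
Here $r^i$ results from $r$ by replacing each test $\theta?$ by $\theta^i?$. All four quantifiers contain the empty word, and on other words they require the following.
\begin{center}
\begin{tabular}{l|llll}
 & $L_1$ & $L_2$ & $L_3$ & $L_4$\\\hline
infinite words & no $0$ & finitely many $0$s & infinitely many $1$s & some $1$\\
finite words & no $0$ & no $0$ & some $1$ & some $1$
\end{tabular}
\end{center}
In the \emph{last-match variant} proposed in~\cite{NWZ19}, the quantifiers $L_2$ and $L_3$ instead require a non-empty finite word to end with $1$. All these quantifiers are definable in $\fotwo$. The formulas $\varphi^i$ have size $O(|\varphi|)$, and every non-trivial lower bound on the value of $\varphi$ is expressed by one of them. Theorems~\ref{thm-main} to~\ref{thm-fo2} therefore give the following.

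\begin{corollary}
\label{cor-variants}
Replace $L_1,\dots,L_4$ by any quantifiers definable in $\fotwo$, e.g., by those of the last-match variant. Then the traces on which a formula has at least a given value are recognized by an alternating parity automaton with polynomially many states. Model checking is in \cc{PSpace}, and solving games is in \cc{2ExpTime}.
\end{corollary}

\begin{remark}
For the original semantics, linearly many states suffice~\cite{NWZ19}. For the last-match variant, they do not if $P$ may grow. Consider the second bit of $[\cdot r\cdot]\,p$ for $r=\sum_{i=1}^{2n}a_i\conc\ttrue^*\conc b_i?$. Let $\tau$ list each $b_i$ once, alternating between letters $\{b_i,p\}$ with $i\le n$ and letters $\{b_j\}$ with $j>n$, and then continue with $\emptyset^\omega$. For $i\le n<j$, the bit is $1$ on $\{a_i,a_j\}\,\tau$ if and only if $b_i$ comes after $b_j$. These comparisons determine $\tau$. So the $(n!)^2$ traces $\tau$ are accepted from pairwise different sets of states, and $\Omega(n\log n)$ states are needed.
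\end{remark}

\subsection{Asymptotic Degrees of Violation}

The degrees ``almost all'' and ``infinitely many'' have two properties that one expects of a long-run degree. They are \emph{prefix-independent}: adding or removing a finite prefix does not affect membership. They are also \emph{monotone}: changing zeros into ones preserves membership. Many other conditions share both properties, such as ``eventually no two violations in a row''. None of them is free, apart from the trivial ones.

\begin{corollary}
\label{cor-degrees}
Let $L\subseteq\bool^\infty$ be such that $L\cap\bool^\omega$ is prefix-independent, monotone, and neither empty nor $\bool^\omega$. If $\ldl[\{K_L\}]$ has the exponential compilation property, then $L\cap\bool^\omega$ is the set of words with finitely many $0$s or the set of words with infinitely many $1$s.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm-main}, $L$ is regular and satisfies~\eqref{eq-subword}. Write $v\sim v'$ if $v\in L\iff v'\in L$. By prefix-independence, each eventually constant word is $\sim$-equivalent to its suffix $0^\omega$ or $1^\omega$.

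Let $v$ and $v'$ both contain both letters infinitely often. By Ramsey's theorem, Fact~\ref{fact-arnold}, and prefix-independence, $v\sim x^\omega$ and $v'\sim y^\omega$ for words $x,y$ that contain both letters and satisfy $xx\equiv x$ and $yy\equiv y$. As $y$ is a scattered subword of a power of $x$, Condition~\eqref{eq-subword} yields $xyx\equiv x$. Hence
\[
x^\omega\sim(xyx)^\omega\sim(yxx)^\omega\sim(yx)^\omega.
\]
Symmetrically, $y^\omega\sim(xy)^\omega$, and $(xy)^\omega\sim(yx)^\omega$. So $v\sim v'$.

Thus $L\cap\bool^\omega$ is a union of some of the three classes represented by $0^\omega$, $(01)^\omega$, and $1^\omega$. Monotonicity leaves only the two stated non-trivial choices.
\end{proof}

\section{Prompt Linear Dynamic Logic with Modalities}
\label{sec-prompt}

Finally, we add timing bounds. The logic Prompt-$\ldl[\K]$ extends $\ldl[\K]$ by the prompt diamond $\pdia{r}\varphi$. Formulas are evaluated with respect to a bound $k$, written $w,k\models\varphi$, and the prompt diamond requires a match $j\le k$ at which $\varphi$ holds. Model checking asks for one $k$ that works for all traces of the system. In a game, Player~0 needs one strategy and one $k$ that work for all plays consistent with the strategy.

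A modality is \emph{monotone in an argument} if changing the corresponding bit from $0$ to $1$, at any set of positions, preserves membership. A formula is \emph{positive} if no prompt diamond occurs below a negation, and prompt diamonds occur within an argument of a modality only if the modality is monotone in that argument. The diamond is monotone in both of its arguments. The box is monotone in its formula, but not in its guard.

\begin{theorem}
\label{thm-prompt}
Let $\K$ be a finite set of tolerant modalities. For positive \textup{Prompt-}$\ldl[\K]$ formulas, model checking is \cc{PSpace}-complete and solving games is \cc{2ExpTime}-complete.
\end{theorem}

\begin{proof}
Only the upper bounds need proof. We use the alternating color technique of Kupferman, Piterman, and Vardi~\cite{KPV09} (see~\cite{FZ17} for LDL). In our setting, it amounts to adding one more tolerant modality.

Let $\ap{tick}$ be a fresh proposition. Let $K_{\mathbf p}(\varphi,\ap{tick};r)$ state that $\varphi$ holds at some match of $r$ that is preceded by at most one tick. This is an $\omega$-regular modality, and it is monotone in $r$. To see that it is tolerant, let $u'\sqsubseteq u$ and compare $uuuu$ with $uuu'u$ in any context. If $u$ contains a tick, the third factor contains no witness. If it does not, any witness in the third factor has a counterpart in the second. So $uuu'u\approx uuuu$, which gives $uu'u\approx u$ when $uu\approx u$.

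Obtain $\rel(\varphi)$ by recursively replacing each $\pdia{r}\psi$ by $K_{\mathbf p}(\psi,\ap{tick};r)$. Let $\hat w$ result from a trace $w$ by adding ticks. For positive $\varphi$, the following hold.
\begin{itemize}
\item[(a)] If distinct ticks are at distance at least $k$, then $w,k\models\varphi$ implies $\hat w\models\rel(\varphi)$.
\item[(b)] If any $k$ consecutive positions contain a tick, then $\hat w\models\rel(\varphi)$ implies $w,2k\models\varphi$.
\end{itemize}
Both follow by induction, together with the corresponding inclusions of match sets. Subformulas without prompt diamonds are unchanged, and modalities are handled by monotonicity. For the prompt diamond, a position $j\le k$ is preceded by at most one tick in case~(a). In case~(b), a position preceded by at most one tick is smaller than $2k$.

For model checking, Lemma~\ref{lem-apa} and Fact~\ref{fact-alt} yield a B\"uchi automaton $\mathfrak B$ that accepts the ticked traces of the system violating $\rel(\varphi)$. Its number $N$ of states is exponential. We claim that no bound works if and only if $\mathfrak B$ accepts a trace whose ticks are at distance at least $N+1$.

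If no bound works, take a trace that violates $\varphi$ for the bound $2(N+1)$, and tick every $N+1$ steps. By~(b), $\mathfrak B$ accepts the result. Conversely, an accepting run on a trace with such distances contains a tick-free cycle between any two consecutive ticks. By repeating these cycles, we obtain for every $k$ an accepted trace whose ticks are at distance at least $k$. By~(a), its underlying trace violates $\varphi$ for the bound $k$. This proves the claim. The condition can be tested on the fly in polynomial space, using a binary counter.

For games, let Player~0 also decide at each position whether to tick. She has to satisfy $\rel(\varphi)$ and to tick infinitely often. This game is solved in doubly-exponential time as in Theorem~\ref{thm-games}. If she wins the original game with bound $k$, she wins the new one by ticking every $k+1$ steps, by~(a). If she wins the new one, she has a finite-state winning strategy. Its product with the graph has no reachable tick-free cycle, so the gaps between ticks are uniformly bounded. By~(b), the strategy wins the original game.
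\end{proof}

The logic rPrompt-LDL~\cite{NWZ19} extends rLDL by a prompt diamond that is evaluated bitwise. It has no implications and negates only propositions. The translation of Section~\ref{sec-robust} extends to it, and $L_1,\dots,L_4$ are monotone under both semantics considered there. So the translation yields positive formulas as long as the guards of boxes contain no prompt diamonds.

\begin{corollary}
For rPrompt-LDL formulas in which no guard of a box contains a prompt diamond, model checking is in \cc{PSpace} and solving games is in \cc{2ExpTime}. This holds for the original semantics and for the last-match variant.
\end{corollary}

\section{Conclusion}

We characterized the modalities that can be added to LDL without losing the exponential compilation property. They are the tolerant ones, and for quantifiers over the matches of one guard they are those of two-variable logic. Any finite number of them can be combined with each other, and with positively occurring prompt operators, at the complexity of LTL. Every other $\omega$-regular modality raises the complexity of synthesis by exactly one exponential.

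We have not determined the exact complexity of model checking for each intolerant modality, which lies between \cc{coNExpTime} and \cc{ExpSpace}. Our classification also concerns operators that build formulas. Operators that build guards, such as intersection below a star, remain to be classified. So do modalities with a parameter, such as ``all but $k$ matches'' for an unknown $k$.

\end{document}
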